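\documentclass[12pt]{amsart}

\usepackage{mathtools, amssymb}
\usepackage{enumerate}
\usepackage{hyperref}
\usepackage[a4paper, margin=2.71cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\theoremstyle{definition}
\newtheorem{definition}{\bf Definition}

\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\av}[1]{\langle#1\rangle}
\renewcommand{\P}{\mathbf P}
\renewcommand{\O}{\mathcal O}
\newcommand{\E}{\mathbf E}
\newcommand{\ve}{\varepsilon}
\renewcommand{\t}{\mathbf t}

\title[Long-Time Statistics of Logistic Occupancy Processes]
{Long-Time Statistics of Logistic Occupancy Processes on Expanders: A Sharp Degree Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study occupancy processes in which a vertex is occupied at the next step with probability~$g(y)$, where~$y$ is the occupied fraction of its neighbors, starting from i.i.d.\ states.
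Let~$g(x)=ax(1-x)$ be a Lebesgue-typical chaotic logistic map, and consider graphs with~$N$ vertices, comparable degrees, and a sufficiently rapidly mixing random walk.
If the degrees are at least~$N^{1/4+\eta}$, we prove that the density of occupied vertices equidistributes according to the absolutely continuous invariant measure of~$g$, on all time scales from superlogarithmic to stretched exponential.
The exponent~$1/4$ cannot be lowered: on certain slightly sparser expanders the density locks onto a long cycle with different statistics.
The proofs rest on a closed equation for the density in terms of return probabilities of the random walk.
As an application, we determine the subgraph statistics of the corresponding dynamic random graphs on~$n$ vertices up to time~$\exp(n^{1-\eta})$.
\end{abstract}

\maketitle

\section{Introduction}
\noindent
On a graph with large degrees, an occupancy process initially follows a deterministic iteration~\cite{HMP, SMB}.
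Sclosa, Mandjes, and Bick~\cite{SMB} bound the error in the neighborhood averages by means of a random walk.
For an $M$-Lipschitz rule and minimum degree~$\delta$, their bound is of order~$(1+M)^t\delta^{-1/2}$, which is informative for~$t=\O(\log\delta)$.
They use it to construct dynamic random graphs whose edge density follows a chaotic map for any fixed number of steps, and they close by warning that the limits of large graphs and of large times need not commute.

This paper asks what a chaotic process does after the logarithmic time.
Its trajectory can no longer be predicted, but the deterministic map might still predict its statistics.
We show that for logistic rules on expanders it does so when the degrees exceed the fourth root of the number of vertices by a small power, and that it can fail to do so below the fourth root.

\smallskip

Let~$G=(V,E)$ be a connected graph with~$N$ vertices and minimum degree~$\delta$.
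Let~$P$ be the transition matrix of the simple random walk, let~$\pi$ be its stationary distribution, and write~$\av{u}=\sum_v\pi_vu_v$ for~$u\in\mathbb R^V$.
The \emph{neighborhood average} of~$X\in\{0,1\}^V$ at~$v$ is~$X_{N_v}=(PX)_v$.

\begin{definition}
Fix~$g:[0,1]\to[0,1]$ and~$p\in(0,1)$.
In the \emph{occupancy process with rule~$g$ and initial density~$p$}, the states~$X_v(0)$ are independent~$\mathrm{Ber}(p)$ variables and, given the past, the states~$X_v(t+1)$ are independent~$\mathrm{Ber}(g(X_{N_v}(t)))$ variables.
Its \emph{density} is~$p_t=\av{X(t)}$.
\end{definition}

This is the case~$1-f=g$ of~\cite{SMB}, the one used there for chaotic random graphs.
We consider sequences of graphs with~$N\to\infty$, while~$g$ and~$p$ stay fixed.

\begin{definition}
Let~$0<\lambda<1$. A sequence of graphs is \emph{$\lambda$-mixing} if
\[
	\sup_{k\geq0}\ \max_{v\in V}\ \lambda^{-k}\sum_{w\in V}\abs{P^k_{vw}-\pi_w}\leq N^{o(1)}.
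\]
\end{definition}

If the largest modulus~$\lambda_*$ of a nontrivial eigenvalue of~$P$ tends to zero, then the sequence is $\lambda$-mixing for every~$\lambda$, because the sum is at most~$\min(2,N\lambda_*^k)\leq 2N^{\log\lambda/\log\lambda_*}\lambda^k$.
The line graphs~$L(K_n)$, which carry dynamic random graphs, are $\frac12$-mixing (Section~\ref{sec:graphs}).

\subsection{Main results}
We write~$A\prec B$, or~$A=\O_\prec(B)$, if for every~$\gamma>0$ there is~$\kappa>0$ such that~$\P(\abs A>N^\gamma B)\leq\exp(-N^\kappa)$ for large~$N$, uniformly in all indices such as times and vertices. Set
\[
	\psi(x)=x(1-x),\qquad
	\ve=\Big(\sum_{v}\pi_v^2\Big)^{1/2},\qquad
	\varrho_k=\sum_{v}\pi_v\big(P^{2k}_{vv}-\pi_v\big).
\]
The number~$\ve$ is the size of the one-step noise in the density, and equals~$N^{-1/2}$ on regular graphs.
The number~$\varrho_k$ is the excess probability that the walk is back at its starting point after~$2k$ steps.
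The first theorem applies whenever the walk mixes faster than the rule expands.

\begin{theorem}[Closed Equation for the Density]\label{thm:closed}
Let~$g$ be~$C^4$, and let~$I\subseteq(0,1)$ be a compact interval whose interior contains~$p$ and~$g(I)$.
Suppose that~$\lambda^m\max_I\abs{(g^m)'}<1$ for some iterate~$g^m$.
Fix~$\eta\in(0,1)$, let the graphs be $\lambda$-mixing with~$\delta\geq N^\eta$, and set~$T_*=\lfloor\exp(\delta^{1-\eta})\rfloor$.
Then, for~$t\leq T_*$,
\begin{align}
	X_{N_v}(t)&=p_t+\O_\prec(\delta^{-1/2}),\label{eq:sync}\\
	\E(p_{t+1}\mid X(t))&=g(p_t)+\tfrac12g''(p_t)\,\mathcal V_t(p_0,\dots,p_t)+\O_\prec(\delta^{-2}+\delta^{-1/2}\ve),\label{eq:closed}
\end{align}
where
\[
	\mathcal V_t(p_0,\dots,p_t)=\sum_{s=0}^t\varrho_{t-s+1}\,\psi(p_s)\prod_{j=s}^{t-1}g'(p_j)^2.
\]
\end{theorem}

The other two theorems concern the logistic rules~$g=g_a=a\psi$ with~$1<a<4$.
Let~$c=1/2$ be the critical point and let~$c_k=g^k(c)$.

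\begin{definition}\label{def:chaotic}
A parameter~$a\in(1,4)$ is \emph{chaotic} if there are~$C,\chi>0$ such that
\[
	\abs{(g^k)'(c_1)}\geq C^{-1}e^{\chi k},\qquad\abs{c_k-c}\geq C^{-1}k^{-2}\qquad\text{for all }k\geq1.
\]
\end{definition}

Avila and Moreira~\cite{AM1} proved that almost every parameter without an attracting cycle is chaotic, and by Jakobson's theorem~\cite{J} these parameters have positive measure.
For chaotic~$a$, all cycles are repelling, $g$ is ergodic with respect to Lebesgue measure, and there is a unique absolutely continuous invariant probability measure~$\mu_a$.
Lebesgue-almost every orbit equidistributes according to~$\mu_a$; see~\cite[Chapter~V]{dMvS}.
For a set of parameters of positive measure, $\mu_a$ is mixing~\cite{Y}.

\begin{theorem}[Equidistribution]\label{thm:main}
Let~$a$ be chaotic, $p\in(0,1)$, $\lambda<a^{-1/2}$, and~$0<\eta\leq1/4$.
Let the graphs be $\lambda$-mixing, with
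\[
	\delta\geq N^{1/4+\eta}
\]
and maximum degree at most~$N^{1/3}\delta$. Let~$T_*=\lfloor\exp(\delta^{1-\eta})\rfloor$.
\begin{enumerate}[(i)]
\item If~$T/\log N\to\infty$ and~$T\leq T_*$, then for every continuous~$\varphi$,
\[
	\frac1T\sum_{t<T}\varphi(p_t)\longrightarrow\int\varphi\,d\mu_a\quad\text{in probability}.
\]
\item There is a constant~$C$ such that, if~$C\log N\leq t\leq T_*$, then every subsequential limit law of~$p_t$ is absolutely continuous. If~$\mu_a$ is mixing, then~$p_t$ converges in law to~$\mu_a$.
\end{enumerate}
\end{theorem}

The choice~$\lambda=1/2$ is allowed for every~$a<4$.
No initial density is exceptional, not even a periodic point of~$g$.
By~(ii), the density is not concentrated around any number after time~$C\log N$.
Some upper bound on the time is necessary, since the process is eventually absorbed in the empty state.

\begin{theorem}[Locking on Sparser Expanders]\label{thm:lock}
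For almost every chaotic~$a$ and every~$\alpha\in(1/5,1/4)$, there are a probability measure~$\nu$ with an atom and a sequence of Cayley graphs, with degree~$d$ of order~$N^\alpha$ and~$\lambda_*=\O(d^{-1/2}\log N)$, that have the following property.
For every~$p\in(0,1)$ there is~$\kappa>0$ such that, with probability tending to one, $p_t$ stays within~$1/d$ of a periodic sequence, with period of order~$\log N$, throughout
\[
	\exp(\log^3N)\leq t\leq T=\lfloor\exp(N^\kappa)\rfloor.
\]
Moreover, $T^{-1}\sum_{t<T}\varphi(p_t)\to\int\varphi\,d\nu$ in probability for every continuous~$\varphi$.
\end{theorem}

Since~$\nu\neq\mu_a$, the exponent~$1/4$ in Theorem~\ref{thm:main} is optimal.
It arises as follows.
On a sparse $d$-regular graph, the term~$s=t$ of~$\mathcal V_t$ replaces~$a$ by about~$a(1-1/d)$.
At distance~$1/d$ from a typical chaotic parameter there can be periodic windows of width about~$d^{-2}$.
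Noise of size~$N^{-1/2}$ destroys them when~$d\gg N^{1/4}$.
The three theorems are proved in Sections~\ref{sec:closed}, \ref{sec:main}, and~\ref{sec:lock}.

\subsection{Consequences and related work}
In Section~\ref{sec:graphs} we show that logistic dynamic random graphs with~$a<4$ remain quasirandom up to time~$\exp(n^{1-\eta})$, and we compute their subgraph statistics for chaotic~$a$.

Durrett and Remenik~\cite{DR} obtained chaotic maps as finite-time limits of a spatial epidemic.
Comparing expansion with the spectrum of the graph, as Theorem~\ref{thm:closed} does, is the usual criterion for synchronization of deterministic coupled maps~\cite{JJ, MT}; see~\cite{ST} for coupled maps on graph limits.

The closest results to Theorem~\ref{thm:main} are those on stochastic stability of unimodal maps~\cite{BY, BV, Shen}.
They treat Markov perturbations whose randomness is spread over the whole scale of the perturbation.
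In~\eqref{eq:closed}, the drift depends on the entire past and may be almost as large as the square root of the noise.
Proposition~\ref{prop:smooth} is a stability statement for such perturbations.
For strongly expanding circle maps with i.i.d.\ noise, Blumenthal and Yang~\cite{BlY} found the essentially sharp noise level that destroys a sink, and the same competition is at work here.
The cycles in Theorem~\ref{thm:lock} are a quantitative form of those used by Thunberg~\cite{Th} to show that~$\mu_a$ depends discontinuously on~$a$; see also~\cite{DK}.

\section{Proof of Theorem~\ref{thm:closed}}\label{sec:closed}
\noindent
We first expand the neighborhood averages to second order in the noise, and then compute the spatial averages that appear in the expansion.

The symbols~$\lesssim$, $\gtrsim$, and~$\asymp$ hide constants independent of~$N$.
Functions and products of vectors are taken coordinatewise.
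A \emph{$b$-pseudo-orbit} is a sequence with~$\abs{y_{t+1}-g(y_t)}\leq b$.
For small~$b$, a pseudo-orbit that starts in~$I$ stays there.
By continuity there are~$b_0>0$ and~$\vartheta<1$ such that every $b_0$-pseudo-orbit in~$I$ satisfies
\begin{equation}\label{eq:contract}
	\prod_{j=s}^{t-1}\abs{\lambda g'(y_j)}\lesssim\vartheta^{t-s}.
\end{equation}

Let~$\sigma=\delta^{-1/2}$, $Qu=Pu-\av u$, and~$R=Q/\lambda$.
All entries of~$P$ and~$\pi$ lie in~$[0,\sigma^2]$, so~$\abs{Q_{vw}}\leq\sigma^2$ and~$\ve\leq\sigma$.
By mixing and reversibility there is~$K=N^{o(1)}$ such that, for all~$k\geq1$,
\begin{equation}\label{eq:R}
	\sum_w\abs{R^k_{vw}}\leq K,\qquad\abs{R^k_{vw}}\leq K\sigma^2,\qquad\sum_v\pi_v\abs{R^k_{vw}}\leq K\pi_w.
\end{equation}
Let~$q(0)=p$ and~$q(t+1)=g(PX(t))$, and define
\[
	\zeta(t)=X(t)-q(t),\qquad\xi(t)=QX(t)=PX(t)-p_t.
\]
Given the past, the coordinates of~$\zeta(t)$ are independent and centered. Hoeffding's inequality gives
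\begin{equation}\label{eq:hoeff}
	\P\big(\abs{(R^k\zeta(s))_v}>x\big)\leq2e^{-2\delta x^2/K^2},\qquad
	\P\big(\abs{\av{\zeta(s)}}>x\big)\leq2e^{-2x^2/\ve^2}.
\end{equation}
Let~$\mathcal G_t$ be the event that~$\norm{R^k\zeta(s)}_\infty$ and~$\abs{\av{\zeta(s)}}$ are at most~$\delta^{-\eta/4}$ for all~$s\leq t$ and~$1\leq k\leq T_*+1$.
By a union bound, $\mathcal G=\mathcal G_{T_*}$ fails with probability at most~$\exp(-\delta^{1-\eta})$.

\begin{lemma}\label{lem:expand}
On~$\mathcal G_t$, the sequence~$(p_s)_{s\leq t}$ is an $\O(\delta^{-\eta/4})$-pseudo-orbit in~$I$, and~$\norm{\xi(t)}_\infty\lesssim\delta^{-\eta/4}$.
Moreover, $\xi(t)=\xi_1(t)+\xi_2(t)+\O_\prec(\sigma^3)$ for~$t\leq T_*$, where~$B_{s,t}=\lambda\prod_{j=s}^{t-1}\lambda g'(p_j)$ and
\begin{align*}
	\xi_1(t)&=\sum_{s=0}^tB_{s,t}R^{t-s+1}\zeta(s)\prec\sigma,\\
	\xi_2(t)&=\frac12\sum_{s=1}^tB_{s,t}\,g''(p_{s-1})R^{t-s+1}\big(\xi_1(s-1)^2\big)\prec\sigma^2.
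\end{align*}
\end{lemma}

\begin{proof}
Write~$q(t+1)=g(p_t)+g'(p_t)\xi(t)+\Theta(t)$, where~$\Theta(t)=\frac12g''(p_t)\xi(t)^2+\O(\abs{\xi(t)}^3)$, and set~$\Theta(-1)=0$.
Since~$\av{\xi(t)}=0$ and~$Q$ annihilates constants,
\[
	p_{t+1}=g(p_t)+\av{\Theta(t)}+\av{\zeta(t+1)},\qquad
	\xi(t)=\sum_{s=0}^tB_{s,t}R^{t-s+1}\big(\zeta(s)+\Theta(s-1)\big).
\]
The first assertion follows by induction on~$t$ from~\eqref{eq:contract}, \eqref{eq:R}, and~$K\delta^{-\eta/4}\to0$.

In particular~$\abs{B_{s,t}}\lesssim\vartheta^{t-s}$ on~$\mathcal G$.
Terms with~$t-s>N$ are thus negligible, so $\prec$-estimates can be summed against these coefficients by a union bound.
If~$\xi(t)\prec x$ for all~$t\leq T_*$, then the formula for~$\xi(t)$ and~\eqref{eq:hoeff} give~$\xi(t)\prec\sigma+x^2$.
Starting from~$x=\delta^{-\eta/4}$, finitely many iterations give~$\xi(t)\prec\sigma$.
Two more substitutions give the expansion.
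\end{proof}

\begin{lemma}\label{lem:moments}
Let~$u_i=R^{k_i}\zeta(s_i)$ with~$k_i\geq1$ and~$s_i\leq T_*$, and let~$\omega=\sigma^4+\sigma\ve$. Then
\[
	\av{u_1u_2}=\mathbf 1_{s_1=s_2}\,\psi(p_{s_1})\sum_w\pi_wR^{k_1+k_2}_{ww}+\O_\prec(\omega),\qquad\av{u_1u_2u_3}\prec\omega.
\]
\end{lemma}

\begin{proof}
If~$z\in\mathbb R^V$ is determined before time~$s_i$, then reversibility and Hoeffding's inequality give
\begin{equation}\label{eq:linear}
	\av{zu_i}=\av{(R^{k_i}z)\,\zeta(s_i)}\prec\norm z_\infty\ve.
\end{equation}
Let~$s=s_1$ be the largest of the times involved, and condition on the history before~$s$.
Truncate each~$u_i$ at~$\pm N^\gamma\sigma$. By~\eqref{eq:hoeff} and~$\norm{u_i}_\infty\leq K$, this has a negligible effect on both averages and on their conditional means.
After truncation, flipping~$X_w(s)$ changes either average by at most~$3KN^{2\gamma}\sigma\pi_w$, by~\eqref{eq:R}.
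As~$\gamma>0$ is arbitrary, McDiarmid's inequality shows that both averages are within~$\O_\prec(\sigma\ve)$ of their conditional means.

These means vanish if only one factor has time~$s$. Suppose that~$s_1=s_2=s$.
Then~$u_1u_2$ has conditional mean~$M\psi(q(s))$, where~$M_{vw}=R^{k_1}_{vw}R^{k_2}_{vw}$ satisfies
\begin{equation}\label{eq:M}
	\sum_w\abs{M_{vw}}\prec\sigma^2,\qquad\av{Mz}=\sum_w\pi_wR^{k_1+k_2}_{ww}z_w.
\end{equation}
By Lemma~\ref{lem:expand}, $\psi(q(s))=\psi(\av{q(s)})+A\,\xi_1(s-1)+\O_\prec(\sigma^2)$, where~$A$ is a bounded scalar and~$\xi_1(-1)=0$.
By~\eqref{eq:linear} and~\eqref{eq:M}, $\av{M\xi_1(s-1)}\prec\sigma^2\ve$.
Since~$\av{q(s)}=p_s+\O_\prec(\ve)$, the first estimate follows.

If~$s_3<s$, then the conditional mean of~$\av{u_1u_2u_3}$ is~$\psi(\av{q(s)})\av{u_3\,M\mathbf 1}+\O_\prec(\sigma^4)$, which is~$\O_\prec(\omega)$ by~\eqref{eq:linear}.
If~$s_3=s$, then it is bounded by~$\max_v\sum_w|M_{vw}R^{k_3}_{vw}|\prec\sigma^4$.
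\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
Lemma~\ref{lem:expand} contains~\eqref{eq:sync}. Together with Taylor's formula, it gives
\[
	\av{q(t+1)}=g(p_t)+\tfrac12g''(p_t)\big(\av{\xi_1^2}+2\av{\xi_1\xi_2}\big)+\tfrac16g'''(p_t)\av{\xi_1^3}+\O_\prec(\sigma^4),
\]
where~$\xi_i=\xi_i(t)$.
Since~$R$ is self-adjoint in~$L^2(\pi)$, both~$\av{\xi_1\xi_2}$ and~$\av{\xi_1^3}$ are sums of terms~$\av{u_1u_2u_3}$ with geometrically decaying coefficients.
They are therefore~$\O_\prec(\omega)$ by Lemma~\ref{lem:moments}.
The same lemma gives~$\av{\xi_1^2}=\mathcal V_t+\O_\prec(\omega)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}
\noindent
The proof has a deterministic part, which estimates derivatives along pseudo-orbits, and a probabilistic part, which shows that the noise of a single step spreads to macroscopic size.

Fix a chaotic~$a$, and take~$I=[\iota,1-\iota]$ with~$\iota$ so small that the interior of~$I$ contains~$p$ and~$g(I)$.
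With~$y=g(x)$ we have
\begin{equation}\label{eq:identity}
	g'(x)^2\psi(x)=y(a-4y)\leq a\,\psi(y).
\end{equation}
Hence~$\max_I\abs{(g^m)'}\lesssim a^{m/2}$, and Theorem~\ref{thm:closed} applies whenever~$\lambda<a^{-1/2}$.

The deterministic part is a version of the binding argument of Benedicks and Carleson~\cite{BC}, with distortion sums as in~\cite{GS}. Set
\[
	\Delta_j=\abs{(g^j)'(c_1)},\qquad S_k=\sum_{j=1}^k\frac{\Delta_{j-1}}{\abs{c_j-c}}.
\]
The first lemma holds for any logistic map with~$c_1,\dots,c_k\neq c$.

\begin{lemma}\label{lem:bind}
Let~$C_0\geq2\sum_{j=0}^k\Delta_j^{-1}$ and~$C_0\rho S_k\leq1/2$. Every $\rho$-pseudo-orbit with~$y_0=c$ satisfies
\[
	\abs{y_{j+1}-c_{j+1}}\leq C_0\rho\Delta_j\quad(0\leq j\leq k),\qquad
	\sum_{j=1}^k\abs{\frac{g'(y_j)}{g'(c_j)}-1}\leq C_0\rho S_k.
\]
\end{lemma}

\begin{proof}
The numbers~$u_j=\abs{y_{j+1}-c_{j+1}}/\Delta_j$ satisfy~$u_0\leq\rho$ and
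\[
	u_j\leq u_{j-1}\Big(1+\frac{u_{j-1}\Delta_{j-1}}{\abs{c_j-c}}\Big)+\frac\rho{\Delta_j}.
\]
By induction, $u_j\leq e^{1/2}\rho\sum_{i\leq j}\Delta_i^{-1}\leq C_0\rho$.
The second bound follows because~$g'(x)=2a(c-x)$.
\end{proof}

Take~$C_0=2\sum_{j\geq0}\Delta_j^{-1}$. For a $b$-pseudo-orbit in~$I$, write
\[
	r_t=\abs{y_t-c},\qquad D_{s,t}=\prod_{j=s}^{t-1}\abs{g'(y_j)},\qquad l_t=-\log\max(r_t^2,b).
\]
Let~$r_*$ be a small constant, to be fixed in the next proof, and suppose that~$r_s<r_*$.
Replacing~$y_s$ by~$c$ gives a $\rho$-pseudo-orbit from time~$s$ on, with~$\rho=5e^{-l_s}$.
Let~$k$ be maximal with~$C_0\rho S_k\leq1/2$, and let~$k_s\leq k$ be an index at which~$\Delta_0,\dots,\Delta_k$ is largest.
By Definition~\ref{def:chaotic}, $k\lesssim l_s$ and~$S_{k+1}\lesssim(k+1)^3\Delta_{k_s}$. Thus
\begin{equation}\label{eq:ks}
	k_s\lesssim l_s,\qquad\Delta_{k_s}\gtrsim e^{l_s}l_s^{-3}.
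\end{equation}
If~$r_s\geq r_*$, set~$k_s=0$.
A time~$t$ is \emph{bound to~$s$} if~$s<t\leq s+k_s$, and \emph{free} if it is bound to no earlier time. Lemma~\ref{lem:bind} gives
\begin{equation}\label{eq:bound}
	r_{s+j}\gtrsim j^{-2},\qquad D_{s+1,s+j+1}\geq\Delta_j/2\qquad(1\leq j\leq k_s).
\end{equation}

\begin{lemma}\label{lem:growth}
Fix~$\eta\in(0,1/2)$. There are~$r_*,\kappa>0$ such that the following holds for all small~$b$, with constants independent of~$b$.
If~$s<t$ and~$r_j\geq b^{1-\eta}$ for~$s\leq j<t$, then
\begin{enumerate}[(i)]
\item $D_{s,t}\gtrsim e^{\kappa(t-s)}\min_{s\leq j<t}r_j$;
\item $D_{s,t}\gtrsim e^{\kappa(t-s)}$ if~$t$ is free;
\item $D_{s+1,t}\gtrsim e^{l_s}l_s^{-3}e^{\kappa(t-s-k_s)}$ if~$t$ is free. This part needs no lower bound on~$r_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with an observation going back to Guckenheimer~\cite{Gu}. Let~$r(x)=\abs{x-c}$.
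If~$r(g^nx)\leq r(g^jx)$ for all~$0\leq j<n$, then~$\abs{(g^n)'(x)}\geq1$.
To see this, cut the orbit at its successive minima, so that we may assume~$r(g^nx)\leq r(x)<r(g^jx)$ for~$0<j<n$.
If~$r(g^nx)=r(x)$, then~$x$ or~$1-x$ is a repelling fixed point of~$g^n$, and we are done.
Otherwise, consider the maximal interval around~$x$ on which all these inequalities are strict. It contains no critical point of~$g^n$.
Each endpoint~$y$ satisfies~$r(g^ny)=r(y)$, because~$r(g^jy)=r(y)$ with~$0<j<n$ implies~$g^ny=g^{n-j}y$.
So~$\abs{(g^n)'}>1$ at both endpoints, and the minimum principle for maps with negative Schwarzian derivative proves the observation.

Now cut~$[s,t)$, from left to right, into \emph{blocks}~$[j,j+k_j]$ with~$r_j<r_*$ and \emph{stretches} on which~$r_j\geq r_*$.
By~\eqref{eq:ks}, \eqref{eq:bound}, and~$r_j\geq e^{-(1-\eta)l_j}$, the derivative along a complete block is at least a constant times~$e^{\eta l_j}l_j^{-3}$.
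This exceeds~$8e^{\kappa(k_j+1)}$ if~$r_*$, $\kappa$, and~$b$ are small. Fix such an~$r_*$.

By Ma\~n\'e's theorem~\cite[Chapter~III]{dMvS}, derivatives grow uniformly exponentially along orbits that avoid a neighborhood of~$c$.
By continuity, after decreasing~$\kappa$ and~$b$, a stretch of length~$n$ has derivative~$\gtrsim e^{2\kappa n}$.
Suppose that the stretch is followed by a time with~$r_j<r_*$.
If~$n$ is bounded and~$b$ is small, then its derivative is at least~$1/2$, by compactness and the observation above.
After decreasing~$\kappa$ again, its derivative is therefore at least~$\frac14e^{\kappa n}$ for every~$n$.

Multiplying these bounds proves~(ii), since all blocks are complete when~$t$ is free.
An incomplete last block starting at~$j$ contributes~$\gtrsim r_je^{\kappa(t-j)}$, which proves~(i).
For~(iii), use~\eqref{eq:ks} and~\eqref{eq:bound} up to time~$s+k_s+1$, and~(ii) afterwards.
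\end{proof}

We turn to the probabilistic part. It shows that noise of size~$\ve$ prevails over a smooth drift of size~$\ve^{1/2+\eta}$, even if the drift has memory.

\begin{proposition}\label{prop:smooth}
Fix~$0<\eta\leq1/4$. For small~$\ve$ let~$b=\ve^{1/2+\eta}$ and~$L=\log(1/\ve)$.
Let~$(Z_t)$ be independent standard Gaussian variables conditioned to lie in~$[-L,L]$. Let~$y_0\in I$ and
\begin{equation}\label{eq:chain}
	y_{t+1}=g(y_t)+e_t(y_1,\dots,y_t)+\ve\sqrt{\psi(g(y_t))}\,Z_{t+1},
\end{equation}
where the~$e_t$ are~$C^1$ functions with~$\abs{e_t}+\sum_j\abs{\partial_je_t}\leq b/2$ whenever~$(y_0,\dots,y_t)$ is a $b$-pseudo-orbit.
There is a time~$T\asymp L$, independent of~$y_0$ and~$(e_t)$, such that
\[
	\lim_{h_0\to0}\ \limsup_{\ve\to0}\ \sup_{\abs h\leq h_0,\ y_0,\ (e_t)}d_{\mathrm{TV}}(y_T+h,y_T)=0.
\]
\end{proposition}

\begin{proof}
The sequence~$(y_t)$ is a $b$-pseudo-orbit, and~$\sqrt\ve/2\geq b^{1-\eta}$.
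Choose an integer~$T_1\asymp L$ that exceeds~$L$ and every possible~$k_s$, and such that~$e^{\kappa T_1}\geq\ve^{-2}$.
Put~$i_0=\lceil1/\eta\rceil$ and~$T=(i_0+3)T_1$.
Let~$n_*$ be a large constant and~$n_t=T-t+n_*$.
Implicit constants do not depend on~$n_*$, and~$o(1)$ refers to~$\ve\to0$.

\smallskip\noindent\emph{Step 1: varying one noise variable.}
Fix~$s<T$. The law of~$Z_{s+1}$ is symmetric and unimodal, hence a mixture of uniform laws on intervals~$[-W,W]$, with~$\P(W<1/L)=o(1)$.
Condition on~$y_0,\dots,y_s$, on~$(Z_j)_{j\geq s+2}$, and on a value~$W\geq1/L$.
Then~$x=y_{s+1}$ is uniform on an interval~$J$ with~$\ve/L\lesssim\abs J\lesssim\ve L$.
The later values~$y_t(x)$ are~$C^1$ functions on the concentric interval~$J^+$ of length~$3\abs J$, and they form $b$-pseudo-orbits.

Let~$\tau$ be the first time~$t>s$ with~$r_t<\sqrt\ve$. For~$x\in J$ and~$s<t\leq\min(\tau,T)$, define
\begin{equation}\label{eq:scale}
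	\frac1{\ell_t}=\frac1{\abs JD_{s+1,t}}+\sum_{s<j<t}\frac1{r_jD_{j,t}},\qquad w_t=\frac{\ell_t}{D_{s+1,t}}\leq\abs J.
\end{equation}
We claim that, for~$u\leq1/10$ and~$\abs{x'-x}\leq uw_t$,
\begin{equation}\label{eq:distortion}
	\frac{\abs{y_t'(x')}}{D_{s+1,t}(x)}\ \text{ lies in }[\tfrac12,2]\text{ and equals }1+\O(u)+o(1).
\end{equation}
First consider any point of~$J^+$ at which~$r_j\geq\sqrt\ve/2$ for~$s<j<t$, and put~$\Gamma_j=y_j'/\prod_{s<i<j}g'(y_i)$.
Differentiating~\eqref{eq:chain} and using Lemma~\ref{lem:growth}(i), we get
\[
	\abs{\Gamma_{j+1}-\Gamma_j}\leq b\max_{s<i\leq j}\frac{\abs{\Gamma_i}}{D_{i,j+1}}\lesssim\ve^\eta\max_{s<i\leq j}\abs{\Gamma_i}.
\]
Since~$\Gamma_{s+1}=1$ and~$T\ve^\eta\to0$, it follows that~$\Gamma_t=1+o(1)$.

We now prove~\eqref{eq:distortion} on the given interval for the times~$s+1,\dots,t$ in succession.
If it holds before time~$i\leq t$, then
\[
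	\sum_{s<j<i}\frac{\abs{y_j(x')-y_j(x)}}{r_j(x)}\leq2uw_t\sum_{s<j<t}\frac{D_{s+1,j}}{r_j}\leq2u.
\]
So~$r_j(x')\geq\sqrt\ve/2$ for~$s<j<i$, and~$D_{s+1,i}(x')/D_{s+1,i}(x)\in[1-2u,e^{2u}]$.
Together with~$\Gamma_i=1+o(1)$, this gives the claim at time~$i$.

\smallskip\noindent\emph{Step 2: approaches to~$c$ far below the scale~$\ell_t$ are unlikely.}
Let~$\mathcal A_s$ be the event that~$W\geq1/L$ and
\begin{equation}\label{eq:good}
	r_t\geq\ell_t/n_t^2\qquad\text{for }s<t\leq\min(\tau,T).
\end{equation}
Suppose that~$x$ violates~\eqref{eq:good} at time~$t$.
By~\eqref{eq:distortion}, $y_t-c$ has a zero~$x_*$ within~$2w_t(x)/n_t^2$ of~$x$, and no other zero within~$w_t(x)/20$ of~$x_*$.
For each such zero, let~$w_*$ be the supremum of~$w_t(x)$ over the points~$x$ that lead to it.
The open intervals with centers~$x_*$ and radii~$w_*/40$ are disjoint and lie in~$J^+$.
The violating points therefore have measure at most~$\sum4w_*/n_t^2\lesssim\abs J/n_t^2$.
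Summing over~$t$ gives
\[
	\P(\mathcal A_s^c\mid y_0,\dots,y_s)\leq\O(1/n_*)+o(1).
\]

\smallskip\noindent\emph{Step 3: the process is not trapped at~$c$.}
If~$t\leq\tau$ is free and~$s<j<t$, then~$t-j>k_j$, and Lemma~\ref{lem:growth}(iii) gives
\begin{equation}\label{eq:term}
	\frac1{r_jD_{j,t}}\lesssim\max(1,b/r_j^2)\,l_j^3\,e^{-\kappa(t-j-k_j)}.
\end{equation}
Suppose that~$\mathcal A_s$ holds and~$\tau\leq T$.
Bound times have~$r_t\gtrsim L^{-2}$, so~$\tau$ is free.
At~$t=\tau$, the sum in~\eqref{eq:scale} is thus~$\O(L^4b/\ve)$.
The first term in~\eqref{eq:scale} obeys the same bound if~$\tau>s+T_1$, by Lemma~\ref{lem:growth}(ii), and also if~$r_s<\sqrt\ve$, by Lemma~\ref{lem:growth}(iii).
In either case~\eqref{eq:good} gives
\[
	r_\tau\gtrsim L^{-6}\ve/b=L^{-6}\ve^{1/2-\eta},
\]
which contradicts~$r_\tau<\sqrt\ve$.
Apply this with~$s=0$ and then, if the resulting~$\tau$ is at most~$T_1$, again with~$s$ equal to that stopping time.
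We obtain
\[
	\P\big(r_t\geq\sqrt\ve\text{ for all }T_1<t\leq T\big)\geq1-\O(1/n_*)-o(1).
\]

\smallskip\noindent\emph{Step 4: the scale~$\ell_T$ is macroscopic.}
From now on~$s=T_1$. We work on~$\mathcal A=\mathcal A_s\cap\{\tau>T\}$, which has probability~$1-\O(1/n_*)-o(1)$.
For~$t>2T_1$, Lemma~\ref{lem:growth}(i) shows that the first term in~\eqref{eq:scale} and the terms with~$j\leq t-T_1$ add up to~$o(1)$.

Let~$m_i=\min\{r_t:(i+1)T_1<t\leq T\}\geq\sqrt\ve$.
Using~\eqref{eq:bound} at bound times, and~\eqref{eq:good} and~\eqref{eq:term} at free times, we find
\[
	m_{i+1}\gtrsim L^{-6}\min(1,m_i^2/b)\geq L^{-6}\min(1,\ve^{-\eta}m_i).
\]
Hence~$m_{i_0}\geq L^{-7}$.

Next we show by induction that~$r_t\geq e^{-\sqrt{n_t}}$ for~$(i_0+1)T_1<t\leq T$.
For~$t\leq(i_0+2)T_1$ this follows from~$n_t\geq L$ and~$m_{i_0}\geq L^{-7}$.
For later~$t$ and~$t-T_1<j<t$, we have~$r_j^2\geq b$ and, by induction, $k_j\lesssim l_j\leq2\sqrt{n_t+t-j}$.
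As~$n_*$ is large, $k_j\leq(t-j)/2$ whenever~$t-j\geq n_t$.
If~$t$ is bound, \eqref{eq:bound} therefore gives~$r_t\gtrsim n_t^{-2}$.
If~$t$ is free, \eqref{eq:term} gives~$1/\ell_t\lesssim n_t^{5/2}$, and so~$r_t\gtrsim n_t^{-9/2}$.
Both bounds exceed~$e^{-\sqrt{n_t}}$ for large~$n_*$, which completes the induction.
Lemma~\ref{lem:growth}(i) now yields
\[
	\frac1{\ell_T}\lesssim1+\sum_{i\geq1}e^{2\sqrt{n_*+i}-\kappa i}.
\]
Thus~$\ell_T\geq\ell_*$ on~$\mathcal A$, where~$\ell_*>0$ depends on~$n_*$ but not on~$\ve$.

\smallskip\noindent\emph{Step 5: translation.}
Let~$u\leq1/10$ and~$\abs h\leq u\ell_*/2$. Condition as in Step~1, and view~$\mathcal A$ as a subset of~$J$.
By~\eqref{eq:distortion}, for each~$x\in\mathcal A$ there is a point~$\Psi(x)$ within~$u\abs J$ of~$x$, in the same component of~$\{y_T'\neq0\}$, such that~$y_T(\Psi(x))=y_T(x)+h$.
On each component, $\Psi=y_T^{-1}\circ(y_T+h)$.
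So~$\Psi$ is injective, and its derivative on~$\mathcal A$ is~$1+\O(u)+o(1)$.
Changing variables and averaging over the conditioning gives, for every Borel set~$B$,
\[
	\P(y_T+h\in B)\leq\P(y_T\in B)+\O(u+1/n_*)+o(1).
\]
Since~$u$ and~$1/n_*$ can be taken arbitrarily small, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have~$N^{-1/2}\leq\ve\leq\sigma$ and~$\max_v\pi_v\leq N^{-2/3}$.
Let~$T_0\asymp\log N$ be the time given by Proposition~\ref{prop:smooth}.
Let~$T_0\leq t\leq T_*$ and~$s=t-T_0$.
Given a history up to time~$s$ that lies in~$\mathcal G_s$, consider~\eqref{eq:chain} with~$y_0=p_s$ and
\[
	e_j(y_1,\dots,y_j)=-a\,\mathcal V_{s+j}(p_0,\dots,p_s,y_1,\dots,y_j).
\]
By~\eqref{eq:R}, $\varrho_k\leq K\sigma^2\lambda^{2k}$.
Differentiating a product in~$\mathcal V$ splits it into two products of the form~\eqref{eq:contract}.
Along $b_0$-pseudo-orbits we therefore have~$\abs{e_j}+\sum_i\abs{\partial_ie_j}\lesssim K\sigma^2$.
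The degree assumption gives
\[
	K\sigma^2=o(\ve^{1/2+\eta}),\qquad\sigma^4+\sigma\ve\leq(N^{-2\eta}+N^{-1/8})\ve.
\]
So the proposition applies, and the error in~\eqref{eq:closed} is polynomially smaller than the noise.

To compare the two processes, put~$\tilde p_i=p_i+\ve N^{-1/12}U_i$ for~$i>s$, with independent~$U_i$ uniform on~$[-1,1]$.
Given a past in~$\mathcal G_i$, the variable~$p_{i+1}$ is a sum of independent terms bounded by~$\max_v\pi_v$, and its variance is~$\sum_v\pi_v^2\psi(q_v(i+1))\asymp\ve^2$.
By the~$L^1$ Berry--Esseen theorem~\cite[Chapter~4]{CGS}, its law is within Wasserstein distance~$\O(\max_v\pi_v)$ of the Gaussian law with the same mean and variance.
Adding the uniform variable to both turns this into a total variation bound~$\O(N^{-1/12})$.

By Theorem~\ref{thm:closed}, outside an event of stretched exponentially small probability, this mean and standard deviation differ by at most~$\ve N^{-\gamma}$ from those prescribed by~\eqref{eq:chain} at~$(\tilde p_{s+1},\dots,\tilde p_i)$. Here~$\gamma>0$ is fixed.
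A Gaussian law of width~$\asymp\ve$ changes by~$\O(N^{-\gamma}+N^{-1/12})$ in total variation under these changes and the removal of the uniform variable.
The truncation of~$Z_i$ is negligible.
Coupling step by step for~$\O(\log N)$ steps, we obtain~$\tilde p_t=y_{T_0}$ with probability~$1-o(1)$, uniformly in~$t$.

Let~$\mathcal K$ be the set of all subsequential limit laws of~$p_t$, with~$T_0\leq t=t(N)\leq T_*$.
Total variation distance is convex and lower semicontinuous.
By Proposition~\ref{prop:smooth}, translation is therefore equicontinuous in total variation on~$\mathcal K$.
The measures in~$\mathcal K$ thus have densities, and these form a relatively compact subset of~$L^1[0,1]$ by the Kolmogorov--Riesz theorem.

For~(i), let~$\varphi_k=k^{-1}\sum_{j<k}\varphi\circ g^j$.
Since~$\varphi_k\to\mu_a(\varphi)$ boundedly and Lebesgue-almost everywhere,
\[
	\limsup_{N\to\infty}\max_{T_0\leq t\leq T_*}\E\abs{\varphi_k(p_t)-\mu_a(\varphi)}
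	\leq\sup_{\nu\in\mathcal K}\int\abs{\varphi_k-\mu_a(\varphi)}d\nu\xrightarrow[k\to\infty]{}0.
\]
On~$\mathcal G$ the density is an $o(1)$-pseudo-orbit. For fixed~$k$, the averages of~$\varphi(p_t)$ and of~$\varphi_k(p_t)$ over~$t<T$ therefore differ by~$o(1)$.
As~$T_0/T\to0$, this proves~(i).

Finally, suppose that~$\mu_a$ is mixing.
By ergodicity of Lebesgue measure, almost every orbit enters the set where the density of~$\mu_a$ is positive.
Hence~$g^k_*\nu\to\mu_a$ weakly for every absolutely continuous~$\nu$, and by compactness this holds uniformly on~$\mathcal K$.
If~$2T_0\leq t\leq T_*$, then every limit law of~$p_t$ lies in~$g^k_*\mathcal K$ for all~$k$, and so equals~$\mu_a$. This proves~(ii).
\end{proof}

\section{Proof of Theorem~\ref{thm:lock}}\label{sec:lock}
\noindent
We first find parameters~$a-\beta$ with a cycle that withstands perturbations of size almost~$\beta^2$.
We then build graphs that shift the effective parameter by~$\beta$.
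Varying the degree alone is too coarse for this, so we also tune the number of closed walks of length four.

Let~$a$ be chaotic. We assume that~$c$ is not eventually periodic, which excludes countably many parameters, and that
\begin{equation}\label{eq:WR}
	\lim_{r\to0}\ \liminf_{k\to\infty}\ \frac1k\sum_{1\leq j\leq k,\ \abs{c_j-c}<r}\log\abs{c_j-c}=0.
\end{equation}
For almost every chaotic~$a$, the critical orbit equidistributes according to~$\mu_a$ and has the same Lyapunov exponent as~$\mu_a$~\cite{AM2}. This implies~\eqref{eq:WR}.
We also use Levin's theorem~\cite{Le}: for a quadratic map, the series~$\sum_{j\geq0}1/(g^j)'(c_1)$ has nonzero sum whenever it converges absolutely.

\begin{lemma}\label{lem:window}
Fix~$0<\gamma<1/8$. There is a sequence of values~$\beta\downarrow0$ for which~$F=g_{a-\beta}$ has the following properties.
\begin{enumerate}[(i)]
\item The point~$c$ is periodic for~$F$, with period~$n\asymp\log(1/\beta)$. The uniform measures on these cycles converge to a measure~$\nu$ with an atom.
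\item Every $\beta^{2+4\gamma}$-pseudo-orbit of~$F$ with~$\abs{y_0-c}\leq\beta^{1+2\gamma}$ satisfies~$\abs{y_t-F^t(c)}\leq\beta^{1+2\gamma}$ for all~$t$.
\item Let~$I$ be as in Section~\ref{sec:main}. For every~$x\in I$ there are~$x'$ and~$t\lesssim\log^2(1/\beta)$ with~$\abs{x'-x}\leq\beta^3$ and~$\abs{F^t(x')-c}\leq\beta^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
We start by selecting hyperbolic times, as in~\cite{ABV}.
By~\eqref{eq:WR}, for small~$r$ the partial sums of
\[
	\log\abs{g'(c_j)}+\mathbf 1_{\abs{c_j-c}<r}\log\abs{c_j-c}-\chi/2
\]
tend to infinity.
At each of the infinitely many times~$k$ at which they reach a new maximum, $\abs{c_j-c}\Delta_k/\Delta_{j-1}\geq re^{\chi(k-j)/2}$ for~$1\leq j\leq k$. Thus~$S_k\lesssim\Delta_k$.

For such~$k$ let~$\beta_k=\theta/\Delta_k$, with~$\theta$ a small constant, and let~$\phi_j(\beta)=g_{a-\beta}^j(c)$. Then
\[
	\phi_{j+1}-c_{j+1}=g'\big(\tfrac12(\phi_j+c_j)\big)(\phi_j-c_j)-\beta\psi(\phi_j).
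\]
For~$\beta\leq\beta_k$, Lemma~\ref{lem:bind} therefore gives, as~$k\to\infty$,
\[
	\phi_{k+1}(\beta)-c_{k+1}=-\beta\,(g^k)'(c_1)\big(\mathcal T+\O(\theta)+o(1)\big),\qquad
	\mathcal T=\sum_{j\geq0}\frac{\psi(c_j)}{(g^j)'(c_1)}.
\]
With~$U(x)=(c-x)/a$ we have~$\psi=\frac{a-1}{2a}+U\circ g-g'U$.
The last two terms telescope in~$\mathcal T$, so~$\mathcal T\neq0$ by Levin's theorem.
For small~$\theta$, the intervals~$\phi_{k+1}([\beta_k/2,\beta_k])$ thus have length bounded below.
Along a subsequence they contain a fixed open interval~$J$.

Since~$g$ has only repelling cycles and no wandering intervals, the eventually periodic points and the preimages of~$c$ are both dense~\cite{dMvS}.
Choose~$y\in J$ such that~$z=g^i(y)$ is periodic, say with period~$m$. The orbit of~$y$ avoids~$c$.
Choose a preimage~$z_0$ of~$c$ close to~$z$.
For small~$\beta$, it continues to a preimage of~$c$ under an iterate of~$F$.
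Pull this point back~$\lfloor\gamma'k\rfloor$ times by the contracting local inverse of~$F^m$ near~$z$, and then by the local inverse of~$F^i$ near~$y$. Here~$\gamma'>0$ is a small constant.
This gives a point~$y(\beta)\in J$ that depends continuously on~$\beta$.
By the intermediate value theorem, $\phi_{k+1}(\beta)=y(\beta)$ for some~$\beta\in[\beta_k/2,\beta_k]$.

For this~$\beta$, the point~$c$ has period~$n=k+m\gamma'k+\O(1)\asymp\log(1/\beta)$.
The cycle visits any fixed neighborhood of~$z$ at least~$\gamma'k-\O(1)$ times.
Passing to a subsequence proves~(i).

Mark with a prime the quantities~$\Delta_j$ and~$S_j$ belonging to~$F$.
Up to time~$k$ they are comparable to those of~$g$, by Lemma~\ref{lem:bind}.
At the times~$k<j<n$, the orbit keeps a fixed distance from~$c$, and derivatives along it grow uniformly exponentially.
With~$D=(a-\beta)\Delta'_{n-1}$ and~$\gamma'$ small, we thus have
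\[
	\sum_{j<n}1/\Delta_j'\lesssim1,\qquad S'_{n-1}\lesssim D,\qquad\beta^{-1}\lesssim D\leq\beta^{-1-\gamma}.
\]
Apply Lemma~\ref{lem:bind} to~$F$ with~$\rho=5\beta^{2+4\gamma}$.
A pseudo-orbit as in~(ii) then satisfies~$\abs{y_t-F^t(c)}\lesssim\beta^{1+3\gamma}$ for~$1\leq t\leq n$. Iterating proves~(ii).

For~$r=\abs{x-c}\leq\beta^{2/3}$ we have~$Dr^2=o(1)$. The same lemma and an integration give
\begin{equation}\label{eq:return}
	\abs{(F^n)'(x)}=(2+o(1))Dr,\qquad\abs{F^n(x)-c}=(1+o(1))Dr^2.
\end{equation}
An orbit that enters~$B=\{r\leq0.9/D\}$ thus comes within~$\beta^3$ of~$c$ after~$\O(\log\log(1/\beta))$ periods.

Consider an $F$-orbit in~$I$ that avoids~$B$ for~$t$ steps.
It is a $\beta$-pseudo-orbit of~$g$.
Cut it into blocks and stretches as in Lemma~\ref{lem:growth} with~$\eta=1/3$, except that a time with~$r<\beta^{2/3}$ now starts a \emph{long block} of length~$n$.
By~\eqref{eq:return}, a long block has derivative at least~$1.7$.
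If its derivative is less than~$8$, then it ends within~$17/D$ of~$c$, and another long block follows at once.
Otherwise it compensates for the factor~$1/4$ of the following stretch, as ordinary blocks do.
An incomplete last block costs at most a factor~$\O(D)$.
Hence~$\abs{(F^t)'}\gtrsim D^{-1}e^{\kappa't/n}$ for a constant~$\kappa'>0$.
If all points of an interval of length~$\beta^3$ avoid~$B$ for~$t$ steps, then~$F^t$ is monotone on it, and so~$\beta^3D^{-1}e^{\kappa't/n}\lesssim1$.
This forces~$t\lesssim\log^2(1/\beta)$ and proves~(iii).
\end{proof}

\begin{lemma}\label{lem:cayley}
Fix~$0<\alpha<1/4$. For every small~$\beta$ there is a Cayley graph with degree~$d\asymp\beta^{-1}\asymp N^\alpha$ such that~$\lambda_*\lesssim d^{-1/2}\log N$ and
\[
	a\varrho_1+a^2(\varrho_2-\varrho_1^2)=\beta+\O(d^{-5/2}).
\]
\end{lemma}

\begin{proof}
Let~$d=\lceil a/\beta\rceil+12$ and~$N=2^m\asymp d^{1/\alpha}$.
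A Cayley graph of~$\mathbb F_2^m$ with~$d$ generators has~$\varrho_1=1/d-1/N$ and~$\varrho_2=\mathcal E/d^4-1/N$, where~$\mathcal E$ counts the ordered quadruples of generators with sum zero.
The solution~$\mathcal E_*$ of
\[
	a/d+a^2(\mathcal E_*/d^4-1/d^2)=\beta
\]
lies in~$[4d^2,14d^2]$. It suffices to achieve~$\mathcal E=\mathcal E_*+\O(d^{3/2})$.

Let~$s$ be a power of two in~$[4\sqrt d,8\sqrt d]$, and let~$0\leq j\leq d/s$.
In a large vector space over~$\mathbb F_2$, take~$j$ affine subspaces of size~$s$ and~$d-js$ of size one, none containing zero, with independent linear spans.
Their union has
\[
	3d^2-2d+j(s^3-3s^2+2s)
\]
quadruples with sum zero.
As~$j$ varies, this number runs from below~$3d^2$ to above~$18d^2$ in steps of~$\O(d^{3/2})$. Choose~$j$ to approximate~$\mathcal E_*$.

As generators, take the image of the union under a uniformly random linear map to~$\mathbb F_2^m$.
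With probability~$1-\O(d^4/N)$, no nonzero sum of at most four elements is sent to zero.
The generators are then distinct and nonzero, and~$\mathcal E$ is unchanged.

Each nontrivial character of~$\mathbb F_2^m$ pulls back to a uniformly random character.
Its sums over the affine subspaces are independent, centered, and bounded by~$s$, with total variance~$d$.
Bernstein's inequality and a union bound over the characters give~$\lambda_*\lesssim d^{-1/2}\log N$ with probability~$1-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lock}]
Choose~$\gamma>0$ with~$2+4\gamma<1/(2\alpha)$. Take the values~$\beta$ from Lemma~\ref{lem:window} and the graphs from Lemma~\ref{lem:cayley}.
Theorem~\ref{thm:closed} applies with~$\ve=N^{-1/2}$.
Since~$1/5<\alpha<1/4$, each of
\[
	\beta^3,\qquad\sigma^5,\qquad\ve,\qquad\beta^{2+4\gamma},\qquad\sigma^4
\]
is smaller than the next by a power of~$N$.

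We first refine~\eqref{eq:closed} by one order.
Let~$\norm\cdot_2$ be the norm of~$L^2(\pi)$, in which~$Q$ has operator norm~$\lambda_*\prec\sigma$.
In particular~$\varrho_2\prec\sigma^4$.
All diagonal entries of~$Q^{2k}$ equal~$\varrho_k$.
So~\eqref{eq:linear}, \eqref{eq:M}, and the concentration step in Lemma~\ref{lem:moments} give, for~$k=1,2$,
\begin{equation}\label{eq:norms}
	\norm{Q^kX(t)}_2^2=\norm{Q^k\bar q(t)}_2^2+\varrho_k\big(\psi(p_t)-\norm{\bar q(t)}_2^2\big)+\O_\prec(\sigma^5),
\end{equation}
where~$\bar q(t)=q(t)-\av{q(t)}\prec\sigma$.
Consequently~$\norm{Q^kX(t)}_2^2=\varrho_k\psi(p_t)+\O_\prec(\sigma^{k+3})$.
For~$t\geq1$ we have~$\bar q(t)=g'(p_{t-1})QX(t-1)+\O_\prec(\sigma^2)$.
Substituting into~\eqref{eq:norms} with~$k=1$ yields
\[
	\norm{\xi(t)}_2^2=\varrho_1\psi(p_t)+(\varrho_2-\varrho_1^2)\,g'(p_{t-1})^2\psi(p_{t-1})+\O_\prec(\sigma^5).
\]
By~\eqref{eq:identity}, $g'(p_{t-1})^2\psi(p_{t-1})=p_t(a-4p_t)+\O_\prec(\sigma^2)$, so the dependence on the past disappears at this order.
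Since~$\av{q(t+1)}=g(p_t)-a\norm{\xi(t)}_2^2$, we obtain
\[
	\av{q(t+1)}=a'p_t(1-up_t)+\O_\prec(\sigma^5),\qquad a'=a-a\varrho_1-a^2(\varrho_2-\varrho_1^2),
\]
with a deterministic~$u=1+\O(\varrho_2+\varrho_1^2)$.
By Lemma~\ref{lem:cayley}, $a'=a-\beta+\O(\sigma^5)$. The rescaled density~$\hat p_t=up_t$ therefore satisfies
\[
	\E(\hat p_{t+1}\mid X(t))=F(\hat p_t)+\O_\prec(\sigma^5),\qquad\hat p_{t+1}=F(\hat p_t)+\O_\prec(\ve).
\]

Call a time~$t$ \emph{good} if~$\hat p_t$ and all~$q_v(t+1)$ lie in~$I$, and the first of these two errors is at most~$\ve$.
By a union bound there is~$\kappa>0$ such that, with probability~$1-o(1)$, all times~$1\leq t\leq T=\lfloor\exp(N^\kappa)\rfloor$ are good, and~$(\hat p_t)$ is a $\beta^{2+4\gamma}$-pseudo-orbit of~$F$ during this period.
By Lemma~\ref{lem:window}(i) and~(ii), it remains to show that~$\hat p_t$ comes within~$\beta^{1+2\gamma}$ of~$c$ before time~$\exp(\log^3N)$, with probability~$1-o(1)$.

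Suppose that~$t$ is good and~$\abs{\hat p_t-x}\leq\ve$.
Then~$\hat p_{t+1}$ has conditional mean within~$5\ve$ of~$F(x)$ and conditional variance~$\asymp\ve^2$.
By the Berry--Esseen theorem, $\abs{\hat p_{t+1}-F(x)}\leq\ve$ with conditional probability bounded below by a positive constant.
Apply this repeatedly along the orbit given by Lemma~\ref{lem:window}(iii).
In any time interval of length~$C\log^2N$, with conditional probability at least~$\exp(-\O(\log^2N))$, either some time is not good or~$\hat p_t$ comes within~$2\ve$ of~$c$.
The probability that this fails in all successive intervals up to time~$\exp(\log^3N)$ tends to zero.
\end{proof}

\section{Application: Dynamic Random Graphs}\label{sec:graphs}
\noindent
Following~\cite{SMB}, take~$G=L(K_n)$ and regard~$X(t)$ as a graph on~$n$ vertices.
Then~$X(0)$ is the Erd\H{o}s--R\'enyi graph~$\mathbb G(n,p)$, and~$p_t$ is the edge density.
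At each step, a pair of vertices becomes an edge with probability~$g(y)$, where~$y$ is the fraction of edges among the adjacent pairs.
Let~$\t(H,X)$ denote the homomorphism density of a finite simple graph~$H$ in~$X$.

\begin{corollary}[Chaotic Random Graphs at Long Times]
Fix~$a\in(1,4)$, $p\in(0,1)$, $\eta\in(0,1/4)$, and~$H$. Let~$g=g_a$ and~$T\leq\exp(n^{1-\eta})$. Then
\[
	\max_{t\leq T}\abs{\t(H,X(t))-p_t^{\abs{E(H)}}}\longrightarrow0\quad\text{in probability}.
\]
If~$a$ is chaotic and~$T/\log n\to\infty$, then
\[
	\frac1T\sum_{t<T}\t(H,X(t))\longrightarrow\int x^{\abs{E(H)}}\,d\mu_a(x)\quad\text{in probability}.
\]
If in addition~$\mu_a$ is mixing, then~$\t(H,X(T))$ converges in law to~$Y^{\abs{E(H)}}$, jointly in~$H$, where~$Y\sim\mu_a$.
\end{corollary}

\begin{proof}
The graph~$L(K_n)$ is regular with degree~$2n-4\asymp N^{1/2}$.
The nontrivial eigenvalues of~$P$ are~$(n-4)/(2n-4)$ and~$-1/(n-2)$.
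They differ by~$1/2$, so their spectral projections are linear combinations of~$Q$ and~$u\mapsto u-\av u$ with bounded coefficients.
Hence~$\sum_w\abs{Q^k_{vw}}\lesssim2^{-k}$, and the graphs are $\frac12$-mixing.

By Lemma~\ref{lem:expand}, on~$\mathcal G$ all edge probabilities at time~$t$ equal~$p_t+o(1)$, uniformly in~$t\leq T$.
The conditional mean of~$\t(H,X(t))$ given the past is then~$p_t^{\abs{E(H)}}+o(1)$.
One edge changes~$\t(H,\cdot)$ by~$\O(n^{-2})$.
By McDiarmid's inequality, a deviation of~$n^{-1/4}$ from the conditional mean has probability at most~$2\exp(-\kappa n^{3/2})$ for some~$\kappa>0$.
A union bound gives the first assertion. The other two follow from Theorem~\ref{thm:main}.
\end{proof}

The graph thus remains quasirandom in the sense of~\cite{CGW}.
In the mixing case, its subgraph densities at a late time are those of~$\mathbb G(n,Y)$ with a random~$Y\sim\mu_a$, whatever the initial density was.

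\section{Discussion and Concluding Remarks}
\noindent
We end with the limits of these results and two questions that they leave open.

\subsection{Other rules}
We have treated only rules that ignore the current state of the updated vertex.
The particular example~$a=4$ of~\cite{SMB} is also not covered.
It has no trapping interval inside~$(0,1)$, and on~$L(K_n)$ it lies exactly on the boundary of the condition~$\lambda\sqrt a<1$.
Indeed, \eqref{eq:identity} is an equality at~$a=4$, while~$\varrho_k\sim2\cdot4^{-k}/n$ for fixed~$k$, so the terms of~$\mathcal V_t$ no longer decay geometrically.
How long that random graph stays quasirandom remains to be determined.

\subsection{Sparse graphs and the order of limits}
Under the hypotheses of Theorem~\ref{thm:main}, the large-graph and large-time limits can be taken together, although the process has long since left every deterministic trajectory.
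Theorem~\ref{thm:lock} shows that below degree~$N^{1/4}$ this can fail even with vertex transitivity, nearly optimal expansion, and concentration of all neighborhood averages.
The graphs constructed there are finely tuned.
We do not know whether equidistribution persists below this exponent for random regular graphs of most degrees.

\end{document}
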